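\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A short proof of the sharp error bound for exponential smoothing
of a Lipschitz-continuous drift under Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a Lipschitz-continuous drift observed on a regular grid through
stationary Ornstein-Uhlenbeck noise. Bernardi, Lanconelli, Lauria and
Per\c{c}in bounded the mean square error of its exponential smoothing estimator
by deriving and solving a recursive inequality. We prove their theorem without
any recursion for the error. The estimator is an average over a truncated
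geometric lag, and the tail probabilities of this lag give the bias bound and
the exact variance in one computation each. The result comes in a compact form
that holds for every learning rate, corrects a misprinted sign in the original
statement, and makes the existence of an optimal sample size immediate.
\end{abstract}

Key words and phrases: Ornstein-Uhlenbeck process, exponential smoothing,
geometric distribution, bias-variance decomposition.

AMS 2020 classification: 62M10, 62G05, 60G10.

\section{Introduction and statement of the main result}

Sampling a noisy signal more often does not always improve an estimate, because
nearby observations carry almost the same noise. Bernardi, Lanconelli, Lauria
and Per\c{c}in \cite{BLLP} exhibited a model where this effect can be computed
exactly. The purpose of this note is to give a simpler proof of their main
theorem.

In that model one observes
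\begin{align*}
X_t:=m^{\star}(t)+Y_t,\quad t\in[0,1],
\end{align*}
where
\begin{itemize}
\item the unknown drift $m^{\star}:[0,1]\to\mathbb{R}$ satisfies, for some
$K\geq0$,
\begin{align}\label{lip}
|m^{\star}(t)-m^{\star}(s)|\leq K|t-s|,\quad s,t\in[0,1];
\end{align}
\item the noise is the stationary solution of
$dY_t=-\theta Y_t\,dt+\sigma\,dB_t$ with $\theta,\sigma>0$, so that
\begin{align}\label{cov}
\mathbb{E}[Y_t]=0\quad\mbox{and}\quad
\mathtt{cov}(Y_s,Y_t)=\frac{\sigma^2}{2\theta}e^{-\theta|t-s|}.
\end{align}
\end{itemize}
The data are $X_{\frac1N},X_{\frac2N},\dots,X_1$. We write
$m^{\star}_t:=m^{\star}(t/N)$ for $t\in\{1,\dots,N\}$, and the quantity to be
estimated is $m^{\star}_N=m^{\star}(1)$. Given a \emph{learning rate}
$\alpha\in[0,1]$, let $\beta:=1-\alpha$. \emph{Simple exponential smoothing}
starts from $\hat m_1:=X_{\frac1N}$ and updates by
$\hat m_t:=\beta\hat m_{t-1}+\alpha X_{\frac tN}$. Its final value is
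\begin{align}\label{estimator}
\hat m_N=\sum_{k=0}^{N-2}\alpha\beta^kX_{\frac{N-k}{N}}+\beta^{N-1}X_{\frac1N}.
\end{align}
Throughout, $0^0=1$ and empty sums vanish.

The only earlier proof of the theorem below that we know of is the one in
\cite[Section 4.1]{BLLP}, which adapts the method of \cite{BLL}. It derives a
recursion for the mean square error and a second one for the bias. It then
inserts the solution of the second into the first, reduces the forcing term to
three geometric sequences, and solves the resulting inequality.

We instead read the weights in \eqref{estimator} as the law of a random lag $L$.
The bias is then controlled by the mean of $L$, and the variance is determined
by the distance between two independent copies of $L$. Only the tail of $L$ is
needed to compute either one. Since the tail is purely geometric, the
exceptional weight $\beta^{N-1}$ of the first observation needs no separate
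treatment.

The ingredients are classical. The mean of $L$ is a finite-sample version of
Brown's \emph{average age of the data} \cite{Brown}. Writing the variance of an
average as the variance of one observation minus an averaged variogram is a
standard device of geostatistics \cite{Matheron}. Exponentially weighted
averages of autocorrelated series were studied by Cox \cite{Cox}, and variance
formulas for them are used in the theory of control charts; see for instance
\cite{Zhang,Vermaat}. Our contribution is the short derivation and the compact
form \eqref{compact} that it produces. No result from these works is used in the
proof.

Here is Theorem 1.1 of \cite{BLLP}, with one sign corrected as explained in
Remark \ref{remark}.

\begin{theorem}\label{main}
Let $\alpha\in[0,1]$, $N\geq1$ and $\rho:=e^{-\frac{\theta}{N}}$. Then
\begin{align}\label{compact}
\mathbb{E}[|\hat m_N-m^{\star}_N|^2]\leq
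\frac{K^2}{N^2}\Bigg(\sum_{k=1}^{N-1}\beta^k\Bigg)^2
+\frac{\sigma^2}{2\theta}\Bigg(1-2\alpha\beta(1-\rho)
\sum_{\substack{a,b\geq0\\a+b\leq N-2}}\beta^{2a}(\beta\rho)^b\Bigg).
\end{align}
Equality holds if $m^{\star}$ is linear with slope $\pm K$. It also holds for
every drift if $N=1$, both sides being $\frac{\sigma^2}{2\theta}$. For $N\geq2$,
$\alpha>0$ and $\beta\neq\rho$, the right-hand side of \eqref{compact} equals
\begin{align}\label{expanded}
&\beta^{2(N-1)}\frac{\sigma^2}{2\theta}
+\left(\beta^2\frac{1+\beta}{1-\beta}\frac{K^2}{N^2}
+\alpha^2\frac{\sigma^2}{2\theta}
\frac{e^{\frac{\theta}{N}}+\beta}{e^{\frac{\theta}{N}}-\beta}\right)
\frac{1-\beta^{2(N-1)}}{1-\beta^2}\nonumber\\
&\quad+2\frac{K^2}{N^2}\frac{\beta^{2N}-\beta^{N+1}}{\alpha^2}
+\alpha\frac{\sigma^2}{\theta}
\frac{e^{\frac{\theta}{N}}-1}{1-\beta e^{-\frac{\theta}{N}}}
\frac{\beta^{2N-1}e^{-\frac{\theta}{N}}-\beta^Ne^{-\theta}}
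{\beta e^{\frac{\theta}{N}}-1}.
\end{align}
\end{theorem}

\begin{remark}\label{remark}\quad
\begin{itemize}
\item In the statement of \cite[Theorem 1.1]{BLLP}, the first term on the second
line of \eqref{expanded} is preceded by a minus sign. The bound printed there
therefore exceeds \eqref{expanded} by
\begin{align*}
4\frac{K^2}{N^2}\frac{\beta^{N+1}-\beta^{2N}}{\alpha^2}\geq0.
\end{align*}
So Theorem \ref{main} implies the printed inequality, and shows that it is
strict when $K>0$ and $0<\alpha<1$. The sharp bound is \eqref{expanded}. This is
only a misprint: the bound reached at the end of the proof in \cite{BLLP} agrees
with \eqref{expanded}.
\item Formula \eqref{compact} also covers $\alpha=0$ and $\beta=\rho$, where
\eqref{expanded} is undefined.
\item The second term in \eqref{compact} is the exact variance of $\hat m_N$,
whatever the drift. Gaussianity plays no role, since only \eqref{cov} is used.
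\end{itemize}
\end{remark}

The existence of an optimal sample size is argued in \cite[Remark 1.2]{BLLP} by
a Taylor expansion of the bound. It can be read directly from \eqref{compact}.

\begin{corollary}\label{optimal}
Fix $\alpha\in(0,1)$ and a drift satisfying \eqref{lip}. The sequence
$N\mapsto\mathbb{E}[|\hat m_N-m^{\star}_N|^2]$ tends to
$\frac{\sigma^2}{2\theta}$ and attains a global minimum, smaller than
$\frac{\sigma^2}{2\theta}$, at some finite $N\geq2$.
\end{corollary}

Section 2 illustrates these statements with an example that can be checked by
hand. The proofs are in Section 3.

\section{Numerical illustration}

Take $m^{\star}(t)=t$, $K=1$, $\alpha=\frac12$, $\theta=6\ln2$ and
$\sigma^2=2\theta$, so that \eqref{compact} is an equality. Table \ref{table}
lists its two terms for four sample sizes. The error first decreases and then
increases.

The case $N=2$ confirms the sign in \eqref{expanded} independently of the
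theorem. Here $\hat m_2=\frac12(X_{\frac12}+X_1)$ has mean $\frac34$ and
variance $\frac14(2+\frac28)=\frac9{16}$. Its mean square error is thus
$\frac1{16}+\frac9{16}=\frac58$, which is the value of \eqref{expanded}. The
opposite sign gives $\frac78$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$N$ & $\rho$ & squared bias & variance & mean square error\\
\midrule
$1$ & $1/64$ & $0$ & $1$ & $1.000$\\
$2$ & $1/8$ & $1/16$ & $9/16$ & $0.625$\\
$3$ & $1/4$ & $1/16$ & $31/64$ & $0.547$\\
$6$ & $1/2$ & $(31/192)^2$ & $571/1024$ & $0.584$\\
\bottomrule
\end{tabular}
\caption{The two terms of \eqref{compact} and their sum, rounded to three
decimals. In the last row $\beta=\rho$.}\label{table}
\end{table}

\section{Proofs}

We prove Theorem \ref{main} first and then deduce Corollary \ref{optimal}.

\subsection{Proof of Theorem \ref{main}}

Let $L$ and $L'$ be independent random variables with values in
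$\{0,\dots,N-1\}$ and common law given by
\begin{align}\label{lag}
\mathbb{P}(L=k)=\alpha\beta^k,\qquad\mathbb{P}(L>k)=\beta^{k+1},
\qquad0\leq k\leq N-2.
\end{align}
Formula \eqref{estimator} says that
$\hat m_N=\sum_{k=0}^{N-1}\mathbb{P}(L=k)X_{\frac{N-k}{N}}$. By \eqref{cov},
its mean square error splits into squared bias and variance as
\begin{align}\label{split}
\mathbb{E}[|\hat m_N-m^{\star}_N|^2]
=\big(\mathbb{E}[m^{\star}_{N-L}-m^{\star}_N]\big)^2
+\frac{\sigma^2}{2\theta}\,\mathbb{E}\big[\rho^{|L-L'|}\big].
\end{align}
For the bias, \eqref{lip} and \eqref{lag} give
\begin{align}\label{bias}
\big|\mathbb{E}[m^{\star}_{N-L}-m^{\star}_N]\big|\leq\frac KN\,\mathbb{E}[L]
=\frac KN\sum_{k\geq0}\mathbb{P}(L>k)=\frac KN\sum_{k=1}^{N-1}\beta^k,
\end{align}
with equality if $N=1$ or if $m^{\star}$ is linear with slope $\pm K$. For the
variance we use, in this order, the identity
$1-\rho^d=(1-\rho)\sum_{0\leq b<d}\rho^b$, the symmetry between $L$ and $L'$,
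and \eqref{lag}:
\begin{align}\label{variance}
1-\mathbb{E}\big[\rho^{|L-L'|}\big]
&=(1-\rho)\sum_{b\geq0}\rho^b\,\mathbb{P}(|L-L'|>b)\nonumber\\
&=2(1-\rho)\sum_{a,b\geq0}\rho^b\,\mathbb{P}(L=a)\,\mathbb{P}(L'>a+b)\nonumber\\
&=2\alpha\beta(1-\rho)
\sum_{\substack{a,b\geq0\\a+b\leq N-2}}\beta^{2a}(\beta\rho)^b.
\end{align}
Inserting \eqref{bias} and \eqref{variance} into \eqref{split} proves
\eqref{compact}, together with the cases of equality.

It remains to write the bound in the form \eqref{expanded}. Let $N\geq2$,
$\alpha>0$ and $\beta\neq\rho$, and set $q:=\beta\rho$,
\begin{align*}
S:=\sum_{a=0}^{N-2}\beta^{2a}=\frac{1-\beta^{2(N-1)}}{1-\beta^2},\qquad
T:=\sum_{a=0}^{N-2}\beta^{2a}q^{N-1-a}
=\frac{\beta^{2N-2}\rho-\beta^{N-1}\rho^N}{\beta-\rho}.
\end{align*}
Summing over $b$ shows that the double sum in \eqref{compact} is
$(S-T)/(1-q)$. Since $1=\beta^{2(N-1)}+(1-\beta^2)S$ and
$(1-\beta^2)(1-q)-2\alpha\beta(1-\rho)=\alpha^2(1+q)$, the coefficient of
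$\frac{\sigma^2}{2\theta}$ in \eqref{compact} is
\begin{align*}
\beta^{2(N-1)}+\alpha^2\frac{1+q}{1-q}\,S+\frac{2\alpha\beta(1-\rho)}{1-q}\,T.
\end{align*}
The coefficient of $\frac{K^2}{N^2}$ is
\begin{align*}
\frac{(\beta-\beta^N)^2}{\alpha^2}
=\beta^2\frac{1+\beta}{1-\beta}\,S+2\,\frac{\beta^{2N}-\beta^{N+1}}{\alpha^2}.
\end{align*}
With $\rho=e^{-\frac{\theta}{N}}$, these are the five terms of
\eqref{expanded}. \qed

\subsection{Proof of Corollary \ref{optimal}}

Write $D_N:=\mathbb{E}[|\hat m_N-m^{\star}_N|^2]$, so that
$D_1=\frac{\sigma^2}{2\theta}$. For $N\geq2$ the double sum in \eqref{variance}
lies between $1$ and $\frac{1}{\alpha(1-\beta^2)}$, and the squared bias lies
between $0$ and $\frac{K^2\beta^2}{\alpha^2N^2}$. Hence
\begin{align*}
-\frac{\sigma^2}{\theta}\frac{\beta}{1-\beta^2}\big(1-e^{-\frac{\theta}{N}}\big)
\leq D_N-D_1\leq\frac{K^2\beta^2}{\alpha^2N^2}
-\frac{\sigma^2}{\theta}\alpha\beta\big(1-e^{-\frac{\theta}{N}}\big).
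\end{align*}
Both bounds tend to zero. The upper one is negative for large $N$, because
$N(1-e^{-\frac{\theta}{N}})\to\theta$. Thus $D_N$ converges to $D_1$ and takes a
value below $D_1$, so its infimum is attained at a finite $N\geq2$. \qed

\end{document}
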